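# Overloading the Human in Regression Under Human Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that shares its work with a human expert is only usable if it respects the expert's budget. De et al. train ridge regression with a greedy algorithm that outsources $n$ of $N$ samples, and route each test sample as its nearest training sample was routed. They state that the human then receives an expected fraction $n/N$ of the test samples, whatever the feature distribution. We show that this is false and determine how much of it can be recovered. On i.i.d. data in $\mathbb R^d$ satisfying their assumptions, the budget can be exceeded by a factor $\Omega(\min\{\tau,N/n\})$, where $\tau=2^{\Theta(d)}$ is the strict kissing number. Conversely, the factor is $O(\tau+\log(1+\log(N/n)))$ for every distribution with a feature density, and at most $\tau+1+o(1)$ when human errors are noisy. For arbitrary selection rules, the dependence on $N/n$ is exponentially worse. Finally, more data does not remove the overload. On a fixed one-dimensional distribution, the greedy algorithm exceeds the budget by a factor of at least $3/2-\varepsilon$ in the limit, while the exact optimum meets it.

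## 1 Introduction

Experts are scarce in medicine, content moderation and many other fields. A system that defers decisions to them is therefore designed around a budget. The budget is imposed on the training set, but it is spent on samples that arrive later.

De et al. [1] connect the two stages for ridge regression. A greedy algorithm outsources $n$ of the $N$ training samples. A test sample is then outsourced if its nearest training sample was. The proposition in their Section 5, which is their only formal result about deployment, asserts that the expected outsourced fraction at test time is exactly $n/N$. Its proof gives every selected Voronoi cell the expected mass of a fixed cell. This is valid for a selection that is independent of the features, which the greedy selection is not.

We ask for the best guarantee that can take its place. Call the ratio between the expected test fraction and $n/N$ the *overload*. Let $\tau$ be the largest number of directions in $\mathbb R^d$ with pairwise angles greater than $60^\circ$, and let $L=\log(N/n)$. Our contributions are as follows.

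I. We construct i.i.d. data, satisfying the assumptions of [1], with overload $\Omega(\min\{\tau,N/n\})$ (Theorem 3). With $d=50$ features, as in the real-data experiments of [1], a training budget of 1% can send more than 70% of the test samples to the human.

II. We show that the worst-case overload is $\Theta(\min\{\tau+L,N/n\})$ if only the features are i.i.d. (Proposition 5). The term $L$ comes from selecting cells that are large by chance.

III. Our main result is that, on i.i.d. samples, the greedy algorithm can hardly find such cells: its overload is $O(\tau+\log(1+L))$ (Theorem 7). The construction in I is thus optimal up to an absolute constant whenever $n/N\ge\exp(-e^{\tau})$. With noisy human errors, the worst case lies asymptotically between $\tau/e$ and $\tau+1$ (Theorem 6).

IV. We give a fixed distribution and a fixed automation level for which the overload stays above $3/2-\varepsilon$ as $N\to\infty$ (Theorem 8). Exact optimization, or noise in the human errors, removes this effect (Proposition 9).

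We should point out two limitations. We do not know whether the term $\log(1+L)$ is ever needed. Also, we treat only the nearest neighbour rule, which is the one for which [1] states a formal guarantee.

## 2 Related Work

The closest work is [1], whose training algorithm and deployment rule we use unchanged. Other approaches to budgeted triage threshold a score that compares machine and human error [2, 3], and Charusaie and Samadi [4] discuss the limits of learning from deferral labels. To our knowledge, the workload of the nearest neighbour rule has not been analyzed beyond [1].

Our work also relates to the theory of nearest neighbours. If one selects the samples that fall in a *fixed* region, Stone's lemma [5, 6] bounds the overload by a function of $d$. The in-degree bound for nearest neighbour graphs [7] improves this function to the kissing number. It is also well known that some points can be the nearest neighbour of many others [8, 9], and Theorem 3 turns this phenomenon into a training instance. However, these upper bounds do not apply to the greedy algorithm, because each of its decisions depends on the whole training set.

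For a fixed density, Devroye et al. [10] and Gibbs and Chen [11] study the limiting mass of a single cell. For regular densities, the largest cell has mass $O(\log N/N)$ [12, 13]. In contrast, we need bounds that hold uniformly over densities, for cells chosen adaptively by an optimization algorithm.

Finally, our proofs borrow several tools. Lemma 10 is the method of statistically equivalent blocks [14, 15], and Zuyev [16] gives related gamma-type bounds for Poisson–Voronoi cells. Theorem 6 uses a winner-gap argument from smoothed analysis [17]. Theorem 7 views the greedy algorithm as a one-way protocol under a product distribution, in the spirit of [18]. It compresses the message with Dudley's packing argument [19] and then applies the density-restoring partition of [20] (see also [21]).

## 3 Problem Formulation

In this section, we define the overload and show that it can be exponential in the dimension.

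Let $\mathcal V=\{1,\dots,N\}$, $1\le n<N$ and $\lambda>0$. A sample $z_i=(x_i,y_i,c_i)$ consists of features $x_i\in\mathbb R^d$, a response and a human error. Outsourcing a set $\mathcal T\subsetneq\mathcal V$ costs $\ell(\mathcal T)=\min_w\ell(w,\mathcal T)$, where
$$\ell(w,\mathcal T)=\sum_{i\in\mathcal T}c_i+\sum_{i\notin\mathcal T}\big[(y_i-x_i^\top w)^2+\lambda\|w\|^2\big].$$
We write $w^*(\mathcal T)$ for the minimizer. The greedy algorithm starts from $\mathcal T=\emptyset$ and, $n$ times, adds the index $k$ that minimizes $\ell(\mathcal T\cup k)$, with ties broken by index. We denote its output by $\mathcal S$.

We call the data *admissible* if $c_i<\gamma y_i^2$ for all $i$ and $\lambda>\frac{\gamma}{1-\gamma}\max_i\|x_i\|^2$, for some $\gamma\in(0,1)$. These are the assumptions of [1], apart from the normalization $\sum_i c_i\ge1$, which can be met by a rescaling that leaves $\mathcal S$ unchanged. All our examples are admissible, and our upper bounds do not need admissibility.

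Throughout, training and test features are i.i.d. from a distribution $\mu$ with a density. We speak of *i.i.d. samples* when the triples $z_i$ are i.i.d. as well. The *cell* of $i$ is the set of points strictly closer to $x_i$ than to every other training feature, and $W(\mathcal T)$ is the total $\mu$-mass of the cells of $\mathcal T$. A test sample is outsourced with probability $\mathbb E\,W(\mathcal S)$, so the overload is
$$\rho=\frac Nn\,\mathbb E\,W(\mathcal S)\le\frac Nn .$$
The claim in [1] is that $\rho=1$.

We have $\max\{2d,(4/3)^{d/2}\}\le\tau\le3^d$. The first bound comes from the coordinate axes and the last from a volume comparison. The second holds because the $60^\circ$ caps around a maximal family cover the sphere, and each has measure at most $(3/4)^{d/2}$.

Define the *score* of a sample as $s_i(w)=(y_i-x_i^\top w)^2-c_i$. The next two lemmas describe which samples are outsourced.

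**Lemma 1.** *If the greedy algorithm adds $k$ to $\mathcal T$, then $s_k(w)\ge s_i(w)$ for all $i\notin\mathcal T$, where $w=w^*(\mathcal T\cup k)$. If $\mathcal S^*$ is the unique minimizer of $\ell$ among sets of size $n$, then $s_k(w)>s_i(w)$ for all $k\in\mathcal S^*$ and $i\notin\mathcal S^*$, where $w=w^*(\mathcal S^*)$.*

*Proof.* We have
$$s_k(w)-s_i(w)=\ell(w,\mathcal T\cup i)-\ell(w,\mathcal T\cup k)\ge\ell(\mathcal T\cup i)-\ell(\mathcal T\cup k)\ge0.$$
For the second claim, take $\mathcal T=\mathcal S^*\setminus k$. The last inequality is then strict. ∎

**Lemma 2.** *Let $\|x_i\|\le\sqrt\lambda/8$ and $c_i\in[0,1/10]$ for all $i$. Let $y_i=1$ on a set of "marked" samples and $y_i=1/2$ elsewhere. Then the data is admissible. If at most $n$ samples are marked, all of them belong to $\mathcal S$.*

*Proof.* Admissibility holds with $\gamma=1/2$. Comparison with $w=0$ gives $\lambda\|w^*(\mathcal T)\|^2\le1$, so $|x_i^\top w^*(\mathcal T)|\le1/8$. Marked samples therefore score at least $(7/8)^2-1/10$, and the others at most $(5/8)^2$, which is smaller. By Lemma 1, marked samples are picked first. ∎

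**Theorem 3.** *For all $d,\lambda,n,N$, there is an admissible distribution of i.i.d. samples with*
$$\rho\ge\tfrac1{128}\min\{\tau,N/n\}.$$
*If $n\to\infty$ and $\tau n/N\to0$, one can achieve $\rho\ge(1-o(1))\,\tau/e$. If $n\to\infty$ and $\tau n/N\to\infty$, one can achieve $\mathbb E\,W(\mathcal S)\to1$.*

*Proof.* A *star* consists of a small ball, its centre, and $\tau$ small balls, its leaves. The leaves are placed at distance $1$ from the centre and more than $1$ from each other. Take $m$ stars far apart. If the radii are small enough, every point of a leaf is closer to all points of its centre than to any point of a third ball. Shrink the whole configuration into the ball of radius $\sqrt\lambda/8$.

Fix $p\in(0,1)$. Give each leaf mass $q=(1-p)/(m\tau-p)\le1/(m\tau)$, and divide the remaining mass $p(1-q)$ equally among the centres. Let $\mu$ be uniform within each ball. Mark the samples that fall in centres, and let $c_i$ be either $1/10$ or uniform on $[0,1/10]$.

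A test point falls in a leaf with probability at least $1-p$. This leaf has no training sample with probability $(1-q)^N$. Conditionally on that, the number $H$ of marked samples is $\mathrm{Bin}(N,p)$, and they fall in independent uniform centres. By Lemma 2, the test point is outsourced if $H\le n$ and its own centre is hit. Hence
$$\mathbb E\,W(\mathcal S)\ge(1-p)\Big(1-\frac1{m\tau}\Big)^N\,\mathbb E\Big[\big(1-(1-1/m)^H\big)\mathbf 1_{H\le n}\Big].\tag{1}$$

For the first claim, take $p=n/(2N)$ and $m=\max\{n,\lceil N/\tau\rceil\}$. The first two factors are at least $1/2$ and $1/4$. For $H\le n\le m$, we have $1-(1-1/m)^H\ge H/(2m)$. Moreover, Markov's inequality gives
$$\mathbb E[H\mathbf 1_{H\le n}]=\tfrac n2\,\mathbb P(\mathrm{Bin}(N-1,p)<n)\ge n/4.$$
So $\rho\ge N/(64m)$, and $m\le2\max\{n,N/\tau\}$.

For the second claim, take $p=(n-n^{2/3})/N$ and $m=\lceil N/\tau\rceil$. With probability tending to one, $(1-o(1))n\le H\le n$. The right side of (1) is then $(1-o(1))\,n/(em)$.

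For the third claim, take $m=\lceil\sqrt{nN/\tau}\rceil$ and $p=\sqrt{mn}/N$. Then $N/\tau\ll m\ll\mathbb EH\ll n$, and all three factors tend to one. ∎

For example, if $d=50$ then $\tau>1300$. With $n=N/100$, $p=0.009$ and $m=\lceil N/260\rceil$, the bound (1) exceeds $0.7$ for large $N$.

## 4 A Workload Guarantee for the Greedy Algorithm

In this section, we first settle the overload of arbitrary selection rules. We then improve on this baseline for the greedy algorithm, first with noisy human errors and then for all distributions.

### 4.1 Arbitrary selections

We reveal i.i.d. samples in *rounds*. A round chooses a function $f$ with values in $(-\infty,\infty]$, depending only on the samples removed so far. It removes a remaining sample $z$ that minimizes $f$, with ties broken at random, and *clears* the set $\{f<f(z)\}$. If no sample remains, it clears everything. By Lemma 10 (see Appendix A), the probability mass $Y$ cleared by $r$ rounds on $M$ samples satisfies
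$$\mathbb E\,e^{\theta(M+1)Y}\le e^{r\theta/(1-\theta)},\qquad0<\theta<1.\tag{2}$$
We also use the following consequence of the law of cosines:
$$\|u-h\|\le\|x-h\|<\|x-u\|\ \Longrightarrow\ \text{the angle between $x$ and $u$ at $h$ exceeds }60^\circ.\tag{3}$$

**Lemma 4.** *Let $h\in\mathbb R^d$ be determined by the past rounds. Then $\tau$ further rounds can clear every $x\ne h$ that is strictly closer to $h$ than to the features of all remaining samples.*

*Proof.* Call a point other than $h$ eligible if it makes an angle greater than $60^\circ$ at $h$ with each sample removed so far in these $\tau$ rounds. In each round, let $f$ be the distance to $h$ on eligible points and $\infty$ elsewhere.

Suppose that $x$ is as in the statement and is never cleared. If $x$ is eligible in a round, the removed point $u$ has $f(u)\le f(x)<\infty$. So $u$ is eligible and, by (3), $x$ stays eligible. After $\tau$ rounds we have $\tau+1$ directions with pairwise angles greater than $60^\circ$, a contradiction. ∎

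**Proposition 5.** *Every data-dependent set $\mathcal T$ of size $n$ satisfies $\frac Nn\mathbb E\,W(\mathcal T)\le(\sqrt\tau+\sqrt L)^2$. If responses may depend on all the training features, there is admissible data with $\rho\ge(1-o(1))L$ as $L\to\infty$. In that model, the worst-case overload is $\Theta(\min\{\tau+L,N/n\})$.*

*Proof.* Condition on $x_i$, and apply Lemma 4 and (2) to the other $N-1$ features. Together with Jensen's inequality, this gives
$$\exp\Big(\theta\frac Nn\mathbb E\,W(\mathcal T)\Big)\le\frac1n\sum_{i\in\mathcal V}\mathbb E\,e^{\theta NW(\{i\})}\le e^{L+\tau\theta/(1-\theta)}.$$
Optimizing over $\theta$ proves the upper bound.

For the lower bound, let $t=L-2\log L$. Take $\lfloor N/(t+1)\rfloor$ stars, each with a centre of mass $1/N$ and a single leaf of mass $t/N$, and put any remaining mass in a distant ball. Call a star good if its centre contains exactly one sample and its leaf none. This has probability $\pi=(1-(t+1)/N)^{N-1}\sim e^{-t-1}$. Two given stars are both good with probability $(1-1/N)(1-2(t+1)/N)^{N-2}\sim\pi^2$.

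The expected number of good stars is $(1+o(1))nL/e$. By Chebyshev's inequality, there are at least $n$ of them with probability tending to one. Mark the samples in $n$ good centres. By Lemma 2 they form $\mathcal S$, and each of their cells contains a leaf.

The last claim follows from this example when $L$ is large, and from Theorem 3. ∎

### 4.2 Noisy human errors

The unselected samples influence the greedy algorithm only through a sum. Let $\phi(z)=(xx^\top,yx)$, viewed as a vector of dimension $D=d(d+3)/2$, and let $\sigma_{\mathcal T}=\sum_{i\in\mathcal T}\phi(z_i)$. With $\Psi_m(\Gamma,\beta)=\beta^\top(\lambda mI+\Gamma)^{-1}\beta$, we have
$$\sum_{i\in\mathcal V}y_i^2-\ell(\mathcal T)=\sum_{i\in\mathcal T}(y_i^2-c_i)+\Psi_{N-|\mathcal T|}(\sigma_{\mathcal V}-\sigma_{\mathcal T}).\tag{4}$$
Let $G_v(\mathcal A)$ be the output of $n$ greedy steps that maximize the right side of (4), with $\sigma_{\mathcal V}$ replaced by $v$ and picks restricted to $\mathcal A$. We set $\Psi_m=0$ where the inverse does not exist. Thus $\mathcal S=G_{\sigma_{\mathcal V}}(\mathcal V)$.

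**Theorem 6.** *Assume i.i.d. samples with $\|x\|\le1$, $|y|\le1$ and $c\in[0,1]$. Assume that $c$ has a conditional density given $(x,y)$, bounded by $\Phi\ge\max\{1,1/\lambda\}$. Then*
$$\rho\le\big(\sqrt{\tau+1}+\sqrt{K/n}\big)^2+1/N,\qquad K=O\big(d^2\log(dN\Phi)\big).$$

*Proof.* For a fixed $v$, ties have probability zero, and the computation of $G_v(\mathcal V)$ consists of $n$ rounds. By Lemma 4, another $\tau n$ rounds clear the selected cells. So (2) holds for $W(G_v(\mathcal V))$ with $r=(\tau+1)n$.

Let $v$ range over a grid of mesh $\eta=1/(48dN^3\Phi^3)$ covering $[-N,N]^D$, and let $e^K$ be the size of this grid. Summing (2) over the grid and optimizing over $\theta$ gives
$$N\,\mathbb E\max_vW(G_v(\mathcal V))\le(\sqrt r+\sqrt K)^2 .$$
It remains to show that rounding $\sigma_{\mathcal V}$ to the grid changes the output with probability at most $n/N^2$.

Rounding perturbs $\Gamma$ and $\beta$ by at most $d\eta$ in norm. Along this perturbation, $\lambda mI+\Gamma\succeq(\lambda m/2)I$ and $\|\beta\|\le2m$, so $w=(\lambda mI+\Gamma)^{-1}\beta$ has norm at most $4\Phi$. The derivative of $\Psi_m$ is $2w^\top\dot\beta-w^\top\dot\Gamma w$. Hence each value in (4) moves by at most $\delta=24d\eta\Phi^2$. The output can therefore change only if some sample $k$ loses some step $j$ of the true run by at most $2\delta$.

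In that case, the first $j$ picks agree with those of $G_{\sigma_{\mathcal V}}(\mathcal V\setminus k)$, which do not depend on $c_k$. So $c_k$ lies in an interval of length $2\delta$ determined by the other variables. A union bound over $k$ and $j$ gives probability at most $2\delta\Phi Nn=n/N^2$. ∎

The distributions in Theorem 3 satisfy these assumptions when the $c_i$ are uniform and the features are shrunk into the unit ball. Thus, for fixed $d$, $\lambda$ and $\Phi\ge\max\{10,1/\lambda\}$, and for $\log N\ll n\ll N$, the worst-case overload lies between $\tau/e-o(1)$ and $\tau+1+o(1)$.

### 4.3 Arbitrary distributions

Without noise, rounding is not available. The sum $\sigma_{\mathcal V}$ may encode the entire training set, and the algorithm may be sensitive to arbitrarily distant digits. Our main result shows that this hardly helps it to locate large cells.

**Theorem 7.** *There is an absolute constant $C$ such that, for i.i.d. samples and all $d,\lambda,n,N$ and $s\ge0$,*
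$$\mathbb P\Big(N\,W(\mathcal S)>C\big(n\tau+n\log(1+L)+s\big)\Big)\le5e^{-s}.$$
*In particular, $\rho=O(\tau+\log(1+L))$.*

The idea is to make all picks in one half of the data, so that the other half acts only through a short message. The message carries substantial information about few locations. Cells at those locations are handled by a union bound, and the remaining cells behave almost as if they had been selected in advance.

*Proof.* We may assume $N\ge4n$. Break ties by independent uniform priorities attached to the samples. This does not change the law of $W(\mathcal S)$, and it makes the algorithm symmetric in the indices. Split $\mathcal V$ into fixed sets $\mathcal A$ and $\mathcal B$ of sizes $a=\lceil N/2\rceil$ and $b=\lfloor N/2\rfloor$, and fix $t\ge n$.

*Step 1: restricting the picks.* Let $\mathcal S'=G_{\sigma_{\mathcal V}}(\mathcal A)$. If $\mathcal S\subseteq\mathcal A$, then $\mathcal S'=\mathcal S$. By symmetry, $\mathcal S$ is a uniform $n$-subset of $\mathcal V$ even conditionally on $W(\mathcal S)$. Since $\binom an/\binom Nn\ge4^{-n}$, for every $\omega$ we get
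$$\mathbb P(W(\mathcal S)>\omega)\le4^n\,\mathbb P(W(\mathcal S')>\omega).\tag{5}$$

*Step 2: a short message.* Let $Z$ denote the samples in $\mathcal A$. For $v$ with positive semidefinite matrix part, put $F(Z,v)=G_{\sigma_{\mathcal A}+v}(\mathcal A)$, so that $\mathcal S'=F(Z,\sigma_{\mathcal B})$.

Given $Z$, this output is determined by comparing the values (4) of pairs of sets of equal size at most $n$. There are at most $(eN/n)^{2n}$ such pairs. After multiplication by two positive determinants, each comparison is the sign of a polynomial in $v$ of degree at most $2d+1$.

Lemma 11 now gives a deterministic map $v\mapsto\hat v$ with at most $e^K$ values, where $K=O(d^3(1+L)t)$. Since $Z$ and $\sigma_{\mathcal B}$ are independent, the set $\hat{\mathcal S}=F(Z,\hat\sigma_{\mathcal B})$ satisfies
$$\mathbb P(\hat{\mathcal S}\ne\mathcal S')\le e^{-t}.\tag{6}$$

*Step 3: what the message reveals.* Generate each sample $i\in\mathcal B$ by drawing two independent samples and choosing one with a fair bit. Call the feature vector $g_i$ of the other sample a *ghost*. The ghosts are i.i.d. from $\mu$ and independent of the training set.

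Given the pairs, $\hat\sigma_{\mathcal B}$ partitions the bit vectors into at most $e^K$ classes. Refine this partition with Lemma 12, and let $\mathcal U\subseteq\mathcal B$ be the set of coordinates attached to the piece that contains the actual bits. With $u=4(K+t)$,
$$\mathbb P(|\mathcal U|>u)\le e^K(3/4)^u\le e^{-t}.\tag{7}$$
Note that $Z$ is independent of the pairs and the bits. Let $\mathcal S_1$ consist of the elements of $\hat{\mathcal S}$ whose cell contains a ghost $g_i$ with $i\in\mathcal U$, and let $\mathcal S_2=\hat{\mathcal S}\setminus\mathcal S_1$.

*Step 4: the cells of $\mathcal S_1$.* Condition on the pairs and the bits, and suppose that $|\mathcal U|\le u$. For $\mathcal J\subseteq\mathcal U$ with $|\mathcal J|\le n$, consider the Voronoi diagram of the features in $\mathcal A$ alone. Let $Y_{\mathcal J}$ be the mass of its cells that contain some $g_i$ with $i\in\mathcal J$. Cells only grow when $\mathcal B$ is deleted, so $W(\mathcal S_1)\le\max_{\mathcal J}Y_{\mathcal J}$.

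Fix $\mathcal J$. For each $i\in\mathcal J$, spend one round removing the remaining sample of $\mathcal A$ nearest to $g_i$. The removed samples include the nearest neighbour in $\mathcal A$ of each of these ghosts. By Lemma 4, at most $\tau n$ further rounds clear their cells. We apply (2) with $\theta=1/2$ and take a union bound over the at most $(eu/n)^n$ sets $\mathcal J$. Except with probability $e^{-t}$,
$$\tfrac a2\,W(\mathcal S_1)\le(\tau+1)n+n\log(eu/n)+t.\tag{8}$$

*Step 5: the cells of $\mathcal S_2$.* Let $X$ be the number of ghosts with index outside $\mathcal U$ that lie in cells of $\hat{\mathcal S}$. Condition on $Z$, the pairs and the piece. This fixes $\hat{\mathcal S}$ and $\mathcal U$, and leaves the bits uniform on the piece.

For each $h\in\hat{\mathcal S}$ in turn, scan the points of all pairs outside $\mathcal U$ in order of increasing distance from $x_h$. Skip a point if it makes an angle of at most $60^\circ$ at $x_h$ with a point already accepted for $h$. Otherwise, read the bit of its pair, and accept the point if it is the training point of that pair.

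At most $\tau n$ acceptances occur in total. By (3), a ghost in the cell of $h$ is not skipped in the scan for $h$. So at least $X$ distinct bits are read.

When a bit is read for the first time, exactly one of its two values leads to acceptance. The positions and values of the first $m$ bits read are therefore determined by which of these first readings led to acceptance. By Lemma 12,
$$\mathbb P(X\ge m)\le(2/3)^m\sum_{j\le\tau n}\binom mj\le(2/3)^m\,4^{\tau n}(5/4)^m=4^{\tau n}(5/6)^m.$$
Hence, except with probability $e^{-t}$,
$$X\le8\tau n+6t.\tag{9}$$

Now condition on the training set instead, which also fixes $\hat{\mathcal S}$. For $\mathcal T\subseteq\hat{\mathcal S}$, the number $X_{\mathcal T}$ of ghosts in the cells of $\mathcal T$ is $\mathrm{Bin}(b,W(\mathcal T))$, so $\mathbb E\,e^{-X_{\mathcal T}}\le e^{-bW(\mathcal T)/2}$. Apply Markov's inequality and a union bound over the $2^n$ subsets. Except with probability $e^{-t}$,
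$$\tfrac b2\,W(\mathcal S_2)\le X_{\mathcal S_2}+n+t\le X+n+t.\tag{10}$$

*Step 6: conclusion.* Since $u=O(d^3(1+L)t)$ and $\tau\ge2d$, we have $n\log(eu/n)=O(n\tau+n\log(1+L)+t)$. By (6)–(10), except with probability $5e^{-t}$,
$$N\,W(\mathcal S')=O\big(n\tau+n\log(1+L)+t\big).$$
Take $t=2n+s$ and apply (5). Integrating over $s$ gives the bound on $\rho$. ∎

Theorems 3 and 7 together show that the worst-case overload on i.i.d. samples is $\Theta(\min\{\tau,N/n\})$, with absolute constants, whenever $L\le e^\tau$.

## 5 Deployment With Large Training Sets

The distributions in Theorem 3 depend on $N$, so one might hope that the claim of [1] holds in the limit for each fixed distribution. In this section, we first refute this. We then give two conditions under which it does hold.

### 5.1 A persistent overload

In the next example, the location of the highest score moves quickly as samples are removed. The greedy algorithm picks the sample nearest to this moving target, and so it selects cells in proportion to their length.

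**Theorem 8.** *For every $\varepsilon>0$ there is $\kappa>0$ with the following property. Let $d=1$, $\lambda=5/3$, $n=\lfloor\kappa N/100\rfloor$, and*
$$x\sim\mathrm{Unif}[0,1],\qquad y=1,\qquad c=(1-x/4)^2-\tfrac12+\kappa(x-\tfrac14)^2.$$
*The data is admissible, and $W(\mathcal S)\ge(3/2-\varepsilon)\,n/N$ with probability tending to one as $N\to\infty$.*

*Proof.* We first describe the sample, and then follow the algorithm.

*The sample.* For a point configuration on the line, let $Y(u)$ be the length of the Voronoi cell containing $u$, provided that this cell contains $[u-1/R,u+1/R]$ and lies in $[u-R,u+R]$. Otherwise, let $Y(u)=0$. Then $Y(u)\le2R$, and $Y(u)$ depends only on the points in $[u-3R,u+3R]$.

For a unit-rate Poisson process, the length $\Lambda$ of a typical cell is the average of two independent standard exponentials. The cell containing a fixed point has mean length $\mathbb E\Lambda^2/\mathbb E\Lambda=3/2$. By monotone convergence, we can fix $R\ge1$ with $\mathbb E\,Y(u)>3/2-\varepsilon/3$. Set $\kappa=1/(350R)$. The data is then admissible with $\gamma=3/5$.

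Evaluate $Y$ on the points $Nx_i$, and let $k=\lfloor N^{1/4}\rfloor$. With probability tending to one, the following hold:

(a) The average of $Y$ is at least $3/2-2\varepsilon/3$ on every $k$-term arithmetic progression in $[0.1N,0.4N]\cap\frac1N\mathbb Z$ with spacing greater than $6R$.

(b) Every subinterval of $[0,1]$ of length $2N^{-1/2}$ contains at least $\sqrt N$ features.

(c) $|w^*(\emptyset)-1/4|\le\kappa/100$.

For (a), the values of $Y$ along a progression are i.i.d. under the Poisson process. By Hoeffding's inequality, each progression fails with probability $e^{-\Omega(k)}$. There are $O(N^4)$ progressions, and conditioning on exactly $N$ points in $[0,N]$ costs a factor $O(\sqrt N)$. Claim (b) follows from Chernoff's bound and a union bound, and (c) from the law of large numbers. From now on, assume (a)–(c) and that $N$ is large.

*The target.* Let $p_j$ be the feature picked at step $j$, and let $w_j$ be the optimal parameter after that step. Let $q_j\in[N,8N/3]$ be the sum of $\lambda+x_i^2$ over the samples then remaining. The ridge formula gives
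$$w_j-w_{j-1}=\frac{w_{j-1}(\lambda+p_j^2)-p_j}{q_j}.\tag{11}$$
By induction, $|w_j-w_{j-1}|\le1/N$ and $|w_j-1/4|\le\kappa/50$ for all $j\le n$.

For $w$ in this range, the score is a concave quadratic in $x$. Its maximizer $\xi(w)$ satisfies
$$\xi(w)=\frac{\kappa/4-(w-1/4)}{\kappa-(w^2-1/16)}\in[0.22,0.28],\qquad-\xi'(w)=\frac{1-2w\xi(w)}{\kappa-(w^2-1/16)}\ge\frac{0.8}\kappa.$$
By Lemma 1, $p_j$ is a remaining feature nearest to the target $\xi_j=\xi(w_j)$.

We claim that, for $1\le j\le n$,
$$|p_j-\xi_j|\le N^{-1/2}\qquad\text{and}\qquad\xi_{j-1}-\xi_j\ge7R/N.\tag{12}$$
Suppose that this holds before step $j$. An earlier pick within $N^{-1/2}$ of $\xi_j$ has its own target within $2N^{-1/2}$ of $\xi_j$. There are at most $4\sqrt N/7+1<\sqrt N$ such picks, so (b) gives the first inequality. Then $p_j\in[0.2,0.3]$, and the numerator in (11) is at least $0.1$. Hence $\xi_{j-1}-\xi_j\ge0.03/(\kappa N)\ge7R/N$.

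*The selected cells.* Divide the steps into blocks of length $k$, discarding the remainder. Within a block, $w_j$, $q_j/N$ and $p_j$ vary by $O(N^{-1/2})$, with constants depending on $\kappa$. By (11), so does $N(\xi_{j-1}-\xi_j)$. The points $N\xi_j$ of the block therefore lie within $O(N^{-1/4})<1/R$ of the terms $u_j$ of a progression covered by (a).

If $Y(u_j)>0$, the scaled cell containing $u_j$ also contains $N\xi_j$. Its sample is the one nearest to $\xi_j$, so it is picked at step $j$ or earlier. This cell has length at most $2R$, so by (12) it contains no other target. Therefore
$$N\,W(\mathcal S)\ge\sum_jY(u_j)\ge(3/2-2\varepsilon/3)(n-k),$$
which completes the proof. ∎

### 5.2 When the budget is met

**Proposition 9.** *Fix $\lambda$ and a distribution of i.i.d. samples, and let $N\to\infty$. Then $W(\mathcal T)-n/N\to0$ in probability in each of the following cases:*

*(i) $\mathcal T$ is the minimizer of $\ell$ among sets of size $n$, and it is almost surely unique;*

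*(ii) $\mathcal T=\mathcal S$, and the assumptions of Theorem 6 hold.*

*Proof.* For a fixed measurable set $E$, let $\mathcal T_E=\{i:z_i\in E\}$ and $r(x)=\mathbb P(z\in E\mid x)$. Given the features, $W(\mathcal T_E)$ has mean $\int r(\mathrm{NN}(x))\,d\mu(x)$, where $\mathrm{NN}(x)$ is the training feature nearest to $x$. Its conditional variance is at most $\max_iW(\{i\})$, whose expectation tends to zero by Proposition 5. Moreover, $\mathbb E|r(\mathrm{NN}(x))-r(x)|\to0$ for every bounded measurable $r$ and an independent $x\sim\mu$ [6, Lemma 5.4]. Hence $W(\mathcal T_E)-|\mathcal T_E|/N\to0$ in probability.

By Proposition 5, the largest $\lceil\delta N\rceil$ cells have expected mass $O(\delta(\tau+\log(1/\delta)))$ for large $N$. It is therefore enough to find, for each $\delta>0$, a finite family of sets $E$ such that, with probability tending to one, $\mathcal T$ differs from some $\mathcal T_E$ in at most $\delta N$ indices.

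In case (i), Lemma 1 shows that $\mathcal T=\mathcal T_E$ for a set $E=\{z:(y-x^\top w)^2-c>\theta\}$. These are positivity sets of functions in a finite-dimensional vector space, so they form a VC class. A finite $\delta/2$-cover of the class, together with the uniform law of large numbers, gives the family.

In case (ii), let $w_j$ be the optimal parameter after step $j$, and let $\theta_j$ be the score of the $j$-th pick at $w_j$. Let $\psi(x,y)$ be $\max_j[(y-x^\top w_j)^2-\theta_j]$, clipped to $[0,1]$. By Lemma 1, $c_i\le\psi(x_i,y_i)$ on $\mathcal S$, and $c_i\ge\psi(x_i,y_i)$ outside $\mathcal S$. Since $\|w_j\|\le\lambda^{-1/2}$, these functions are uniformly Lipschitz. They thus have a finite $\delta/(4\Phi)$-net in the supremum norm. For each $\psi'$ in the net, take $E=\{c\le\psi'\}$. If $\psi'$ approximates $\psi$, disagreements lie in the band $|c-\psi'|\le\delta/(4\Phi)$, which has probability at most $\delta/2$. The law of large numbers finishes the proof. ∎

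Case (i) applies to the distribution in Theorem 8. Indeed, for distinct sets of size $n$, the difference $\ell(\mathcal T)-\ell(\mathcal T')$ is a rational function of the features. It is not identically zero, because it diverges as $x_i\to\infty$ for $i\in\mathcal T\setminus\mathcal T'$. The persistent overload is therefore caused by greedy optimization.

## 6 Conclusions

We have shown that nearest neighbour deployment does not preserve the automation level of ridge regression under human assistance. On i.i.d. samples, the worst-case overload is $\Theta(\min\{\tau,N/n\})$ at every outsourced fraction above $\exp(-e^\tau)$. The greedy algorithm can also overload the human on a fixed smooth distribution, however large the training set is.

Several questions remain. We do not know whether the term $\log(1+L)$ can be removed from Theorem 7, or where the true constant lies between $\tau/e$ and $\tau+1$ under noise. It is also open whether $3/2$ is the largest limiting overload for a fixed distribution.

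## A Auxiliary Lemmas

The following lemmas are versions of known results. We prove them in the form that we use.

**Lemma 10** (after [14, 15]). *Inequality (2) holds for any $r$ rounds on $M$ i.i.d. samples.*

*Proof.* If $r>M$, the claim follows from $Y\le1$. Otherwise, attach to each sample an independent uniform tie-breaker for each round. In this enlarged space, define the block of a round as the set of points that precede the removed sample. It contains the cleared set.

Given the first $j$ removed samples, the other $M-j$ are i.i.d. from the distribution conditioned to avoid the first $j$ blocks. The next block therefore takes a fraction of the remaining mass that is distributed as the minimum of $M-j$ uniform variables. Uniform order statistics obey the same recursion. So the union of the $r$ blocks has mass $U\sim\mathrm{Beta}(r,M+1-r)$, and $Y\le U$.

Since $\mathbb E[((M+1)U)^k]\le r(r+1)\cdots(r+k-1)$, summing the exponential series gives
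$$\mathbb E\,e^{\theta(M+1)U}\le(1-\theta)^{-r}\le e^{r\theta/(1-\theta)}.\qquad∎$$

**Lemma 11** (after [19]). *Let $Z$ be random, and let $v$ range over a subset of $\mathbb R^D$. Suppose that, for each $Z$, the value $F(Z,v)$ is determined by the signs of $Q$ polynomials in $v$ of degree at most $\Delta$. For every $t\ge1$, there is a map $v\mapsto\hat v$ with $\exp(O(D(t+\log(D\Delta Q))))$ values such that $\mathbb P(F(Z,v)\ne F(Z,\hat v))\le e^{-t}$ for all $v$.*

*Proof.* We use the fact that $m$ polynomials of degree at most $\Delta$ in $D$ variables have at most $(50\Delta m)^D$ sign patterns in $\{-,0,+\}^m$ [22, Section 6.2].

Let $v_1,\dots,v_M$, with $M\ge3$, be such that any two give different outputs with probability greater than $e^{-t}$. Draw $r=\lceil2e^t\log M\rceil$ independent copies of $Z$. A given pair agrees on all copies with probability at most $M^{-2}$, so some outcome distinguishes every pair. Hence $M\le(50\Delta Qr)^D$, which gives
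$$\log M\le D\big(\log(150\Delta Q)+t+\log\log M\big).$$
Since $D\log\log M\le\frac12\log M+D\log(2D)$, this bounds $M$ as required. Take a maximal such family, and let $\hat v$ be its first member that disagrees with $v$ with probability at most $e^{-t}$. ∎

**Lemma 12** (after [20]). *Any partition of $\{0,1\}^b$ into $M$ classes can be refined into pieces, each with an attached set $\mathcal U$ of coordinates, so that:*

*(i) a uniform vector from a piece matches any given pattern on $m$ coordinates outside $\mathcal U$ with probability at most $(2/3)^m$;*

*(ii) for every $u$, the pieces with $|\mathcal U|>u$ have total uniform measure at most $M(3/4)^u$.*

*Proof.* Treat each class separately, and let $E$ be the part of it not yet assigned. Choose an inclusion-maximal set $\mathcal U$ on which some pattern is matched by a fraction at least $(2/3)^{|\mathcal U|}$ of $E$. Such a set exists because the empty set qualifies. Remove the matching vectors as a piece, and repeat.

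Maximality gives (i). Moreover, $(2/3)^{|\mathcal U|}|E|\le2^{b-|\mathcal U|}$, so $E$ has measure at most $(3/4)^{|\mathcal U|}$. The first time that $|\mathcal U|>u$, the set $E$ contains all such pieces of the class. Summing over the classes gives (ii). ∎
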